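# Verification Horizons for Discrete-Action Neural Network Controllers with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-loop verifiers for neural network based control systems (NNCSs) examine finitely many control cycles, but a deployed controller must be safe forever. We ask how many cycles suffice when the bounded check is passed with a margin δ on sensor readings, initial states and the safe set, while the plant equations stay exact. We study rational linear plants with finitely many actions on a bounded range of states. For any fixed system of periodically sampled double integrators, *a number of cycles polynomial in 1/δ suffices, whatever the controller*. The same holds for each periodically sampled plant with no nonzero imaginary eigenvalue and no Jordan block of size greater than two at zero. For these plants and polytopic specifications, infinite-time safety of any computable network is decidable up to an arbitrarily small margin.

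Neither the bound two nor periodic sampling can be dropped. For one fixed system of periodically sampled triple integrators, the required horizon has *no computable bound*. For one fixed plant with $A^2=0$, it is polynomial under periodic sampling but has no computable bound under any timing jitter, however small. In both cases, every sound and effective proof method misses an open set of ReLU networks that are all safe with a margin.

## 1 Introduction

A closed-loop verifier shows that an NNCS is safe for a fixed number of control cycles. Teuber, Mitsch and Platzer [1] argue that safety for all time is a problem of a different kind. Their method VerSAILLE obtains it by checking the network against a control envelope that has already been proved safe in differential dynamic logic (dL). Their main case study, vertical airborne collision avoidance, has a network choosing among finitely many advisories for a second-order plant.

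This leaves two questions. Does the gap between bounded and infinite time remain if the bounded check is passed with room to spare? And if a network is safe with room to spare, must some envelope, or any proof at all, certify it?

When the *dynamics* are perturbed, robust safety on bounded domains is known to be provable [2, 3, 4]. That assumption changes the plant: a quantity conserved by its differential equations may drift arbitrarily far under arbitrarily small disturbances. We keep the equations exact, as in the cruise control model of [1], and place the margin only on measurements and on the specification. For discrete-action controllers, both answers then depend on the order of the plant and on its clock.

**Overview.** Section 2 defines the *horizon*: the number of cycles after which safety with margin δ implies safety forever, for all controllers at once. Section 3 bounds it by speeding up slow counterexamples. Sections 4 and 5 show where such bounds end. Section 6 draws the consequences for verification. Proofs are in Appendix A.

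| Largest Jordan block at 0 | Periodic sampling | Sampling with jitter |
|---|---|---|
| size ≤ 1 | polynomial for every plant | polynomial for every plant |
| size 2 | **polynomial for every plant** | **no computable bound for some plant** |
| each size ≥ 3 | **no computable bound for some plant** | no computable bound for some plant |

*Table 1: The horizon as a function of 1/δ on a bounded range, for fixed rational linear plants with finitely many actions and no nonzero imaginary eigenvalue.*

**Contribution.** We establish Table 1. The three entries in bold are the main results.

- For periodically sampled second-order plants, bounded-time verification with a margin proves infinite-time safety on a bounded range. It needs no envelope or invariant, and the horizon does not depend on the network (Theorem 4).
- For a fixed system of triple integrators, safety is undecidable even though the state is bounded and the answer is unaffected by small changes of the network (Theorem 6).
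- The same is true of a fixed second-order plant as soon as the sampling period may vary, which is the timing model of [1] (Theorem 7).

**Running Example.** In adaptive cruise control, the distance $p$ to the car ahead and the relative velocity $v$ obey $p'=v$, $v'=u$. We take the discrete variant (cf. [5]), in which a network picks $u\in\{-1,0,1\}$ once per time unit. Safety means $p>0$. Without a margin no horizon suffices: a car coasting from distance 1 at closing speed $10^{-9}$ crashes only after $10^9$ cycles. With a margin, a slightly faster car crashes much sooner. Section 3 extends this observation to arbitrary runs.

## 2 Background

We write $|\cdot|$ for the maximum norm and its operator norm. Polytopes are bounded and rational.

### 2.1 Sampled Control Loops

A *plant* consists of a matrix $A\in\mathbb Q^{n\times n}$ and a finite nonempty set $B\subset\mathbb Q^n$ of *actions*. Under action $b$ the state follows $x'=Ax+b$. We write $\Phi(x,b,h)$ for the state reached from $x$ after time $h$. The *index* $\nu$ is the size of the largest Jordan block of $A$ at 0, with $\nu=0$ if $A$ is invertible. The plant is *non-oscillating* if $A$ has no nonzero imaginary eigenvalue.

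A *clock* is an interval $H=[h_0,1]$ of possible cycle durations, with $h_0\in[0,1]$ rational. It is *exact* if $h_0=1$ and has *jitter* otherwise. In [1] the controller runs at least once per period, which corresponds to $h_0=0$.

A *controller* $\pi$ assigns a nonempty subset of $B$ to each state. A function $g:\mathbb R^n\to\mathbb R^B$, such as a network, defines
$$\pi_{g,\delta}(x)=\{b: g_b(x)\ge \max_{c} g_{c}(x)-\delta\},\qquad \pi_g=\pi_{g,0}.$$
A *run of length $L$* is a sequence of pairs $(x_0,b_0),\dots,(x_L,b_L)$ with $x_{i+1}=\Phi(x_i,b_i,h_i)$ and $h_i\in H$. It has *range $R$* if all $|x_i|\le R$.

**Definition 1 (Violation).** Fix a controller $\pi$, an initial set $I$ and a safe set $S$. A run is a *δ-violation* if

1. $x_0$ is within δ of a point of $I$;
2. each $b_i$ lies in $\pi(\hat x_i)$ for some reading $\hat x_i$ with $|\hat x_i-x_i|\le\delta$; and
3. $\Phi(x_L,b_L,h)$ is within δ of a point outside $S$ for some $h\in[0,1]$.

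The controller is *δ-safe* if there is no δ-violation, and *safe* if it is 0-safe.

**Definition 2 (Horizon).** For a plant and a clock, $N_R(\delta)$ is the least $N$ with the following property. For all $\pi,I,S$, if there is a 0-violation of range $R$, then there is a δ-violation of length at most $N$.

If $I,S\subseteq[-R,R]^n$, a shortest 0-violation has range $R$. Excluding δ-violations of length up to $N_R(\delta)$ then proves safety. Alternatively, the range can be a modelling assumption, as it is in [1].

### 2.2 Results Used

- **Dirichlet's theorem.** For $\alpha\in\mathbb R^d$ and an integer $M\ge1$, there are an integer $1\le q\le M^d$ and $a\in\mathbb Z^d$ with $|q\alpha-a|\le1/M$.
- **Büchi–Elgot–Trakhtenbrot** [6]. A set of finite words definable in monadic second-order logic is accepted by a deterministic finite automaton.
- **Davis–Putnam–Robinson–Matiyasevich** [7]. Every recursively enumerable (r.e.) set of positive integers is the set of $k$ for which a fixed integer polynomial equation $P(k,X_2,\dots,X_r)=0$ has a solution in positive integers.
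- **δ-decidability** [8]. Consider an existential sentence with bounded quantifiers, built with ∧ and ∨ from inequalities between computable real functions. Given a rational $\varepsilon>0$, an algorithm reports either that the sentence is false, or that it is true once each inequality is relaxed by ε.

Throughout, $\mathcal H$ is a fixed undecidable r.e. set of positive integers.

## 3 Time-Lapse: Polynomial Horizons for Second-Order Plants

A bound for all controllers must come from the plant alone. We therefore shorten a run while reusing only decisions that already occur in it.

**Definition 3 (Mimicry).** A run $\bar\rho$ *ε-mimics* a run $\rho$ if the following hold. Their first states are within ε. Their last states are within ε and their last actions agree. For each pair $(\bar x,b)$ of $\bar\rho$, there is a pair $(x,b)$ of $\rho$ with $|\bar x-x|\le\varepsilon$.

Mimicry composes, and the errors add. A run that ε-mimics a 0-violation is an $e^{|A|}\varepsilon$-violation, because the old states can serve as readings.

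It follows that $N_R(\delta)$ is always finite. Divide $[-R,R]^n$ into small cells. For a run, record the first cell, the last cell and action, and the set of all cell–action pairs. Runs with equal records mimic each other, and there are finitely many records. This argument gives no effective bound.

**Theorem 4 (Polynomial Horizon).** *Fix a non-oscillating plant and a clock. Suppose that $\nu\le2$ and the clock is exact, or that $\nu\le1$. Then there are a constant $C$, and a constant $c$ depending only on $n$, such that*
$$N_R(\delta)\le (CR/\delta)^c\qquad\text{for all }R\ge1,\ 0<\delta\le1 .$$

One cannot simply cut the run where it nearly repeats a state. Each cut leaves a small velocity error, which the plant integrates into a large position error.

Instead we use the lattice generated by the actions. Modulo this lattice, the positions rotate on a torus at a frequency fixed by the initial velocity, whatever the controller does. By Dirichlet's theorem, the rotation is a periodic motion plus a slow drift. We speed up the drift by changing the initial velocity slightly. To keep pace, we skip whole periods of the original run at moments when the lattice coordinates agree *exactly*. The new speed makes one more coordinate of the velocity rational. When all coordinates are rational, the positions and velocities lie in a finite set.

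**Running Example.** For cruise control on a fixed range, the proof gives $N_R(\delta)=O(\delta^{-2})$. A car coasting from distance 1 at closing speed δ shows that $N_R(\delta)=\Omega(\delta^{-1})$.

## 4 Metronome: Robust Undecidability for Third-Order Plants

Our negative results must not depend on exact weights or exact measurements.

**Definition 5 (Robust Hardness).** A plant with a clock is *robustly hard* if there are polytopes $I,S$, a bounded box Ω, and an algorithm with the following property. Given $k\ge1$, it outputs a rational ReLU network $g_k$ and a rational $\delta_k>0$ such that, for **every** function $g$ with $|g-g_k|\le\delta_k$ on Ω:

- if $k\in\mathcal H$, then $\pi_g$ is not safe;
- if $k\notin\mathcal H$, then $\pi_g$ is $\delta_k$-safe.

Here $g$ may be $g_k$ with perturbed weights, a sufficiently precise floating-point implementation, or an approximation with other activation functions.

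**Theorem 6 (Third Order).** *There are integers $d$ and $U$ such that the plant*
$$p_j'''=u_j,\qquad u_j\in\{-U,\dots,U\},\qquad j=1,\dots,d,$$
*is robustly hard with the exact clock.*

Modulo a lattice, each triple integrator traces a quadratic polynomial that no action can alter. Whenever the slope of this polynomial passes an integer, the trace slows down and reverses. A coarse sensor can see these reversals, and their true times form an *exact* arithmetic progression. A finite automaton watching several such metronomes can check midpoints and least common multiples, and hence a Diophantine equation. The initial state supplies the candidate solution, and one further axis stores the automaton's state.

## 5 Relay: Robust Undecidability under Jitter

Variable timing removes the lattice on which Theorem 4 rests. This is enough to lose every computable bound.

**Theorem 7 (Jitter).** *There is a plant with $A^2=0$ that is robustly hard with every clock that has jitter.*

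By Theorem 4, the same plant has a polynomial horizon with the exact clock.

Jitter lets the environment write exact real numbers into state variables by choosing how long actions last. An integrator then turns a coarse sensor into an exact comparator: if $y'=\varphi(r)$ for constant $r$, and $y$ is seen to climb, then $\varphi(r)>0$. In our plant, the environment writes boxes enclosing successive configurations of a counter machine, alternating between two banks of registers. The controller accepts a box only after the comparators have confirmed it.

**Running Example.** The plant of Theorem 7 has many axes and can actuate both $r$ and $y$. The theorem therefore makes no claim about cruise control with jitter.

## 6 Consequences for NNCS Verification

**Corollary 8 (Decidability up to a Margin).** *Fix a plant and clock as in Theorem 4. There is an algorithm that takes a computable function $g$, polytopes $I,S$ and a rational $\delta\in(0,1]$, and correctly reports either that $\pi_g$ is safe or that $\pi_{g,\delta}$ has a δ-violation.*

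This covers networks with rational weights and ReLU, sigmoid, tanh or GELU activations. The algorithm proves $\pi_g$ safe whenever $\pi_{g,\delta}$ is δ-safe.

**Corollary 9 (Incompleteness).** *For a robustly hard plant and clock, with its sets $I,S\subseteq[-R,R]^n$:*

1. *No algorithm as in Corollary 8 exists.*
2. *No computable function bounds $j\mapsto N_R(1/j)$.*
3. *Let $\mathcal P$ be an r.e. set of safe rational ReLU networks. For some $k$, there is an open ball around the weights of $g_k$ in which every network is $\delta_k$-safe and no network belongs to $\mathcal P$.*

In part 3, $\mathcal P$ may be the set of networks that VerSAILLE can certify from any envelope with a dL proof. For these plants, a better envelope cannot always close the gap, and neither can any other sound and effective method.

## 7 Related Work

**Control Envelopes.** VerSAILLE [1] and its extension to finite precision [5] derive infinite-time safety from a given envelope. They cover more plants than Theorem 4, including continuous actions. Theorem 4 needs no envelope, and Corollary 9 limits what envelopes can achieve.

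**Robust Verification.** Fränzle [2], Asarin and Bouajjani [3], and Ratschan [4] obtain termination by perturbing the dynamics. Corollary 9 shows that perturbing only the controller and the specification does not suffice in general. Abou El Wafa and Platzer [9] prove dL complete for robust reachability, in a fragment that excludes safety properties of loops.

**Completeness Thresholds.** The horizon is an analogue of the completeness threshold in bounded model checking [10]. Bhatia and Frazzoli [11] give resolution-complete falsification over infinite time for linear systems with exogenous inputs. Kinodynamic planning approximates double-integrator trajectories on a lattice [12], but is free to choose new controls. We must keep the controller's decisions. The lattice structure of quantized control [13] and the reduction of quantized integrators modulo 1 [14] are known, and we use both.

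**Undecidability.** Schilling and Zimmermann [15] prove NNCS reachability undecidable with a trivial plant, and Bournez, Cohen and Wurm [16] prove Turing completeness of iterated narrow networks. Those results concern exactly evaluated networks with real-valued outputs. Undecidability with strict guards is due to Henzinger and Raskin [17]. Theorem 7 also uses strict tests, but must implement them through noisy sensors. Encoding arithmetic by clocks with unknown periods is familiar from parametric timed automata [18]. Theorem 6 extracts such clocks from coarse observations of a linear plant.

## 8 Conclusion and Future Work

For non-oscillating rational linear plants with finitely many actions and bounded range, we determined the indices at which a computable horizon is guaranteed. They are at most two with an exact clock, and at most one with jitter. In those cases the horizon is polynomial in the inverse margin. At every larger index, some plant has networks that are safe with a margin and escape any given sound and effective proof method.

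**Future Work.** The negative entries of Table 1 concern particular plants. We leave open the horizon of a single triple integrator, of purely acceleration-controlled plants with jitter, and of undamped oscillators. The exponent in Theorem 4 is not optimized, and a much smaller one would be needed in practice.

## A Proofs

### A.1 Proofs for Section 3

Let $R\ge1$ and $0<\varepsilon\le1$. Implied constants depend only on the plant and the clock. A linear change of coordinates affects only these constants.

The rational decomposition $\mathbb R^n=\ker A^n\oplus\operatorname{im}A^n$ gives coordinates $x=(y,w)$ in which $A=J\oplus G$. Here $J^2=0$, and $G$ has no eigenvalue on the imaginary axis. Choose rational coordinates $y=(p,v,z)$ with $p,v\in\mathbb R^d$ and $J(p,v,z)=(v,0,0)$. If $\nu\le1$, then $d=0$.

A cycle of duration 1 maps $y$ to $y+Jy+(b^y+Jb^y/2)$, where $b^y$ is the $y$-part of the action. Scale the coordinates so that all vectors $b^y+Jb^y/2$ are integral. With the exact clock, induction gives
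$$y_i\equiv y_0+(i\,v_0,0,0)\pmod 1.\tag{1}$$

Errors in $w$ can be repaired by the standard shadowing argument.

**Lemma 10 (Repair).** *Let $\tilde w$ be right-continuous and piecewise $C^1$ on $[0,\tau]$, with $\tilde w'=G\tilde w+f+e$ and $|e|\le\eta$. Suppose its jumps have total size at most η in each time interval of length 1. Then some solution of $w'=Gw+f$ stays within $O(\eta)$ of $\tilde w$.*

*Proof.* Let $P_s,P_u$ be the stable and unstable spectral projections of $G$. Put $\Gamma(t)=e^{Gt}P_s$ for $t\ge0$ and $\Gamma(t)=-e^{Gt}P_u$ for $t<0$. Then Γ decays exponentially in both directions, satisfies $\Gamma'=G\Gamma$ away from 0, and jumps by the identity at 0. If $\tilde w$ jumps by $j_i$ at time $t_i$, subtract
$$\int_0^\tau\Gamma(t-s)e(s)\,ds+\sum_i\Gamma(t-t_i)j_i$$
from $\tilde w(t)$. This correction is $O(\eta)$, and it removes both $e$ and the jumps. ∎

**Lemma 11 (Time-Lapse).** *Let the clock be exact. Put $K=\lceil4R/\varepsilon\rceil^n$ and $M=\lceil K/\varepsilon\rceil$. Let ρ have range $R$, and suppose that $j<d$ specified coordinates of $v_0$ lie in $D^{-1}\mathbb Z$, for a positive integer $D$. Then ρ is $O(\varepsilon)$-mimicked by a run whose initial velocity has at least $j+1$ coordinates in $\bar D^{-1}\mathbb Z$, for some positive integer $\bar D\le DM^{d+1}$.*

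*Proof.* Dirichlet's theorem, applied to $Dv_0$, gives a positive multiple $m\le DM^d$ of $D$ and a decomposition
$$mv_0=a+\beta,\qquad a\in\mathbb Z^d,\quad|\beta|\le1/M.$$
The $j$ specified coordinates of β are integers, so they vanish. If $\beta=0$, keep ρ and take $\bar D=m$. Otherwise put
$$\lambda=\frac1{M|\beta|}\ge1,\qquad \Delta=\frac{(\lambda-1)\beta}{m}.$$
The new velocity will be $v_0+\Delta=(a+\lambda\beta)/m$. Its $j$ specified coordinates lie in $(mM)^{-1}\mathbb Z$. So does a further coordinate, namely one at which $|\beta|$ is attained. Take $\bar D=mM$.

*Labels.* Let ρ have length $L$ and put $\ell=\lfloor L/m\rfloor$. By (1), for $0\le s\le\ell$ we have
$$y_{sm}=y_0+(s\beta,0,0)+q_s$$
with $q_s$ integral. Give $s$ the label $(q_s,\lfloor w_{sm}/\varepsilon\rfloor)$. When $s$ ranges over an interval of length at most $\lambda M=1/|\beta|$, each coordinate of $q_s$ varies by at most $2R+1$. Such an interval therefore carries at most $K$ labels.

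*Selecting blocks.* Put $s_0=0$. While $s_r<\ell$, let $s_{r+1}$ be the largest integer $s\le\min(\ell,\lambda(r+1))$ with the same label as $s_r+1$. The index $s_r+1$ itself qualifies, since $s_r\le\lambda r$ and $\lambda\ge1$. The sequence thus increases strictly and ends at some $s_{r^*}=\ell$. We claim that
$$\lambda(r-K)\le s_r\le\lambda r.\tag{2}$$

The upper bound holds by construction. Let $r$ be the first index at which the lower bound fails. Then $r>K$, and the $K+1$ indices $s_{r-K}<\dots<s_r$ lie in $[\lambda(r-2K),\lambda(r-K))$. This interval has length $\lambda K\le\lambda M$. Hence two of them, $s_i<s_{i'}$, have the same label. But $s_{i'}\le\min(\ell,\lambda i)$, which contradicts the maximality of $s_i$. This proves (2).

*The new run.* Define the offsets
$$e_{r,i}=\big((\lambda r-s_r)\beta+i\Delta,\ \Delta,\ 0,\ 0\big).$$
By (2), $|e_{r,i}|\le(K+1)/M\le2\varepsilon$ for $0\le i\le m$. Let pair number $rm+i$ of the new sequence be
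$$(x_{s_rm+i}+e_{r,i},\ b_{s_rm+i}).$$
Here $0\le i<m$ for $r<r^*$, and $0\le i\le L-\ell m$ for $r=r^*$.

Within a block the plant equations hold, because $e_{r,i+1}=e^Ae_{r,i}$. Executing block $r<r^*$ leads to the $y$-component
$$y_0+q_{s_r+1}+\big(\lambda(r+1)\beta,\ \Delta,\ 0\big).$$
This is exactly the $y$-component at the start of block $r+1$, since $q_{s_r+1}=q_{s_{r+1}}$. The $w$-component jumps by at most ε. Lemma 10 removes these jumps without changing $y$ or the actions. The resulting run starts near $x_0$, ends near $x_L$ with action $b_L$, and $O(\varepsilon)$-mimics ρ. ∎

**Lemma 12 (Rounding Durations).** *Let $\nu\le1$. Let $D$ be the least multiple of the denominator of $h_0$ with $D\ge R/\varepsilon$. Every run of range $R$ is $O(\varepsilon)$-mimicked by a run whose durations are positive multiples of $1/D$.*

*Proof.* Let $T_b(i)$ be the total time for which $b$ is applied before sample $i$. Keep the actions and replace $h_i$ by
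$$\bar h_i=\big(\lfloor DT_{b_i}(i+1)\rfloor-\lfloor DT_{b_i}(i)\rfloor\big)/D .$$
Then $D\bar h_i$ equals $\lfloor Dh_i\rfloor$ or $\lceil Dh_i\rceil$, so $\bar h_i\in H$. Each total $T_b(i)$ decreases by less than $1/D$. Hence each sampling time $t_i$ moves to some $\bar t_i\le t_i$ by $O(1/D)$. As $J=0$, each $y_i$ also moves by $O(1/D)$.

Let $F(t)$ and $\bar F(t)$ be the integrals over $[0,t]$ of the $w$-part of the action, under the old and new schedules. For $0\le s\le\bar h_i$, the values $\bar F(\bar t_i+s)$ and $F(t_i+\min(s,h_i))$ differ by $O(1/D)$, and so do their arguments. Since $F$ is Lipschitz, $|\bar F-F|=O(1/D)$ on $[0,\bar t_L]$.

The function $\tilde w=w+\bar F-F$ satisfies $\tilde w'=G\tilde w+\bar F'-G(\bar F-F)$. Lemma 10 gives an exact solution for the new schedule within $O(1/D)$ of $w$. Since $w$ has speed $O(R)$, the value of that solution at $\bar t_i$ is within $O(R/D)=O(\varepsilon)$ of $w_i$. Finally, delete the steps of duration zero. ∎

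**Lemma 13 (Removing Loops).** *Suppose a run has range $R$, all its durations are at least $1/D$, and all $D(y_i-y_0)$ are integral. Then it is $O(\varepsilon)$-mimicked by a run of length at most $(4RD/\varepsilon)^n$.*

*Proof.* Label $i$ by $(y_i,\lfloor Dw_i/\varepsilon\rfloor)$. There are at most $(4RD/\varepsilon)^n$ labels. Let $i_0$ be the last index with the label of 0. While $i_r<L$, let $i_{r+1}$ be the last index with the label of $i_r+1$. The selected indices have distinct labels and end at $L$.

The pairs $(x_{i_r},b_{i_r})$, with durations $h_{i_r}$, satisfy the plant equations up to jumps of size $\varepsilon/D$ in $w$. A time interval of length 1 contains at most $D+1$ jumps. Apply Lemma 10. ∎

**Proof of Theorem 4.** Take a 0-violation of range $R$.

If the clock is exact, apply Lemma 11 $d$ times, starting with $j=0$ and $D=1$. The range stays $O(R)$. We obtain $v_0\in D^{-1}\mathbb Z^d$ with $D\le O(R/\varepsilon)^{(n+1)d(d+1)}$. By (1), all $D(y_i-y_0)$ are integral.

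If $\nu\le1$, Lemma 12 gives the same integrality with $D=O(R/\varepsilon)$, since all $b^y$ are integral.

In either case, Lemma 13 yields an $O(\varepsilon)$-mimicking run of length $O(RD/\varepsilon)^n$. It is a δ-violation when ε is a sufficiently small constant multiple of δ. ∎

For the running example there is no $w$, so $K=\lceil4R\rceil^2$ suffices in Lemma 11. Then $D=O(\varepsilon^{-2})$ for fixed $R$. By (1), the new run visits only $O(D)$ distinct states, which gives the bound stated in Section 3.

### A.2 Proofs for Section 4

A *policy* is a single-valued controller that can be evaluated at rational points.

**Lemma 14 (From Policies to Networks).** *Fix a plant, a clock and polytopes $I,S$. Suppose that from $k$ one can compute a policy σ and a rational $\gamma\in(0,1]$ such that:*

1. *if $k\notin\mathcal H$, then σ is γ-safe;*
2. *if $k\in\mathcal H$, then from some state in $I$ the durations can be chosen so that the state leaves $S$, whatever sensor errors of size at most γ occur.*

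*Then the plant is robustly hard.*

*Proof.* Let Ω be a rational box containing the 2-neighbourhood of $I\cup S$. Put $\delta=\delta_k=\gamma/4$, and let $Z$ be a finite rational δ-net of Ω. Define
$$g_{k,b}(x)=-\min\big(\{1\}\cup\{|x-z|:z\in Z,\ \sigma(z)=b\}\big).$$
ReLU networks compute maxima and minima exactly, so this is a rational ReLU network. On Ω its largest output is at least $-\delta$.

Let $|g-g_k|\le\delta$ on Ω, and let $b\in\pi_g(x)$ with $x\in\Omega$. Then $g_{k,b}(x)\ge-3\delta>-1$, so $b=\sigma(z)$ for some $z$ within $3\delta$ of $x$. Thus $\pi_g$ behaves on Ω like σ with sensor error at most $3\delta$. By condition 2, it is not safe when $k\in\mathcal H$.

A shortest δ-violation of $\pi_g$ has all its readings in Ω, so it is a γ-violation of σ. Condition 1 excludes this when $k\notin\mathcal H$. ∎

We now construct the policies for Theorem 6. Write $\langle s\rangle\in[-\frac12,\frac12)$ for $s$ modulo 1, and put $\|s\|=|\langle s\rangle|$. In this subsection Δ denotes the forward difference, $\Delta f(t)=f(t+1)-f(t)$.

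**Coordinates.** On one axis with position $p$, velocity $v$ and acceleration $a$ at integer time $t$, use the coordinates
$$(y_t,y_{t+1},y_{t+2})=(p-v+a/3,\ \ p-a/6,\ \ p+v+a/3).$$
One cycle with jerk $u$ maps $(p,v,a)$ to $(p+v+\frac a2+\frac u6,\ v+a+\frac u2,\ a+u)$. Substitution shows that it shifts the triple by one place, with
$$y_{t+3}=3y_{t+2}-3y_{t+1}+y_t+u.\tag{3}$$
Since $u$ is an integer, on axis $j$ we have $y_t\equiv f_j(t)\pmod 1$. Here $f_j$ is a real polynomial of degree at most two that depends only on the initial state. By adding an integer multiple of $t(t-1)/2$, we may assume $|\Delta^2f_j|\le\frac12$.

We use a reference axis 0, several marking axes $j\ge1$, and one memory axis. Put $\psi=\Delta f_0$ and $\theta=k\psi$. Both are affine in $t$.

**Tests.** At each sample, the policy evaluates the following tests on its reading. Here $j$ ranges over the marking axes, and $s$ over θ and the $\Delta f_j$.

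| Name | Test |
|---|---|
| near($s$) | $\Vert s\Vert\le0.1$ |
| away($s$) | $\Vert s-\frac12\Vert\le0.45$ |
| far($s$) | $\Vert s-\frac12\Vert\le0.1$ |
| low($j$) | $\Vert f_j\Vert\le0.05$ |
| high($j$) | $\Vert f_j-0.2\Vert\le0.05$ |
| band($j$) | $\Vert f_j\Vert\le0.3$ |
| slow($j$) | $\Vert\Delta^2f_j\Vert\le0.01$ |
| slow(0) | $\Vert\Delta\psi\Vert\le0.01/k$ |
| zero | $\Vert\psi\Vert\le0.4/k$ |

Modulo 1, each signal is an integer combination of the current coordinates. Put $\gamma=10^{-5}/(3k)$. Each $y$-coordinate is then read within $10^{-5}/k$. So a test with threshold $r$ is reported true when its left side is at most $0.99r$, and false when its left side exceeds $1.01r$. The reports form a word over an alphabet that does not depend on $k$.

**Ticks and marks.** A *sweep* of $s$ is a sequence of adjacent nonempty intervals of integer times
$$N_0,W_0,N_1,\dots,W_{\ell-1},N_\ell\qquad(\ell\ge1).$$
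We require near($s$) to be reported throughout each $N_i$, away($s$) throughout each $W_i$, and far($s$) somewhere in each $W_i$. Given a sweep of θ, we call its interval $N_i$ *tick $i$*.

A *dip* of axis $j$ is an interval $[t_1,t_3]$ of integer times with band($j$) reported throughout, high($j$) at both ends, and low($j$) at some $t_2$ between them.

Axis $j$ *marks* the set $\{m_0,\dots,m_e\}$ if $\Delta f_j$ has a sweep with near-intervals $\bar N_0,\dots,\bar N_e$ such that each $\bar N_i$ contains a dip lying inside tick $m_i$.

**Lemma 15 (Exact Progressions).** *Suppose all slow tests are reported at time 0, and fix a sweep of θ.*

1. *The ticks in which zero is reported are exactly those in one residue class modulo $k$.*
2. *Every marked set is a finite arithmetic progression.*

*Proof.* Consider a sweep of a signal $s$. This signal is affine, with slope at most $0.0101$ in absolute value. On $N_i$ it stays within $0.101$ of a single integer $c_i$. On $W_i$ it keeps distance at least $0.045$ from the integers. It therefore stays between two consecutive integers, and it comes within $0.101$ of their midpoint. Each of $c_i,c_{i+1}$ is one of these two integers. By monotonicity, $c_{i+1}-c_i$ is the sign of the slope. Hence, with a fixed sign,
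$$|s(t)-(c_0\pm i)|\le0.101\quad\text{for all real $t$ in the convex hull of }N_i.\tag{4}$$

For part 1, apply (4) to $\theta=k\psi$. In tick $i$ we have $\|\psi\|\le0.101/k$ if $k$ divides $c_0\pm i$, and $\|\psi\|\ge0.899/k$ otherwise.

For part 2, write $f=f_j$, and let $c_i=c_0\pm i$ be the integers of the sweep of $\Delta f$. Consider the dip $[t_1,t_3]$ in $\bar N_i$. There, successive differences of $\langle f(t)\rangle$ have size at most $0.606$. They are congruent modulo 1 to $\Delta f(t)-c_i$, which has size at most $0.101$. So the two are equal.

It follows that $f(t)-c_it$ differs from $\langle f(t)\rangle$ by a constant at the integer times of the dip. This quadratic is therefore smaller at $t_2$ than at $t_1$ and $t_3$. It is strictly convex, and its vertex $\tau_i$ lies in $(t_1,t_3)$.

We have $f'(\tau_i)=c_0\pm i$, and $f'$ is affine and nonconstant. Thus the $\tau_i$ form an arithmetic progression, and so do the $\theta(\tau_i)$. By (4) for θ, each integer $m_{i+1}-2m_i+m_{i-1}$ has size at most $0.404$. It is therefore zero. ∎

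**Proof of Theorem 6.**

*A Diophantine system.* There is a fixed finite system, in positive integer unknowns $X_1,\dots,X_r$, that is solvable with $X_1=k$ exactly when $k\in\mathcal H$. We may take its equations to have the forms
$$X=1,\qquad X+Z=2Y,\qquad Z=X(X+1),$$
where $X$ in the second form may also be the constant 0.

To see this, move the negative terms of the polynomial equation to the other side, add 1 to both sides, and name all subterms. This leaves only the constant 1, sums and products. The second form expresses doubling, and then $X+Y=Z$ becomes $2X+2Y=2Z$. The equation $XY=Z$ is equivalent to
$$(X+Y)(X+Y+1)=X(X+1)+Y(Y+1)+2Z.$$

Allot one marking axis to each equation of the second form, and two to each equation of the third form.

*The automaton.* Call a word of reports *accepting* if all slow tests are reported at time 0, and there are a sweep of θ and an assignment of positive ticks to the unknowns such that:

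- zero is reported in tick 0, and the next tick in which it is reported is $X_1$;
- for each equation $X=1$, tick $X$ directly follows tick 0;
- for each equation $X+Z=2Y$, either $X=Y=Z$, or $Y$ lies strictly between $X$ and $Z$ and the allotted axis marks $\{X,Y,Z\}$;
- for each equation $Z=X(X+1)$, the allotted axes mark sets that begin with $0,X$ and with $0,X+1$, and whose intersection is $\{0,Z\}$.

This condition is monadic second-order. Set variables describe the unions of the near-intervals and of the dips, and a tick is named by its first position. Only order and succession of ticks are used. Hence a fixed deterministic automaton recognizes the accepting words. Number its states $0,\dots,Q-1$, with start state 0.

*Acceptance implies $k\in\mathcal H$.* By Lemma 15, the first condition gives $X_1=k$, and the third gives $X+Z=2Y$. The fourth gives $Z=\operatorname{lcm}(X,X+1)=X(X+1)$. The tick numbers therefore solve the system.

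*If $k\in\mathcal H$, some initial state forces acceptance.* Fix a solution and a large even integer τ. Choose $f_0$ with $\psi(t)=(t-\tau^2)/(k\tau)$. The intervals $\{t:|\theta(t)-i|\le0.075\}$ and the gaps between them form a sweep, which we continue past the largest unknown. Tick $i$ is centred at $\tau^2+i\tau$.

To mark $\{m,m+\mu,\dots,m+e\mu\}$ with $\mu,e\ge1$, put
$$P=\mu\tau,\qquad t^*=\tau^2+m\tau,\qquad f_j(t)=\frac{(t-t^*)^2}{2P}.$$
Since $P$ is even, $f_j$ has period $P$ modulo 1 on the integers. The intervals $\{t:|\Delta f_j(t)-i|\le0.075\}$, for $0\le i\le e$, give a sweep at positive times.

For large τ, the interval with centre $t^*+iP$ and radius $\lfloor\sqrt{0.4P}\rfloor$ is a dip. Its radius is $O(\sqrt\tau)$, so it lies inside both the $i$-th near-interval and tick $m+i\mu$. The slow tests hold for large τ as well. On unused axes take $f_j=0$.

All required tests hold with the 1% slack, so a sufficiently long word is accepting whatever the sensor errors. These polynomials arise, modulo 1, from the initial coordinates $y_t=\langle f_j(t)\rangle$ for $t=0,1,2$.

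*The policy.* Let $I$ be the polytope on which all $y$-coordinates lie in $[-\frac12,\frac12]$. To steer an axis to an integer target $T$, apply
$$u=T-\operatorname{round}(3\hat y_{t+2}-3\hat y_{t+1}+\hat y_t).$$
By (3), this ensures $|y_{t+3}-T|\le1$. On every axis except the memory axis, the target is 0.

The policy reads the automaton state as the integer nearest to $\hat y_{t+2}/4$ on the memory axis. It computes the successor state $q$ for the current reports. If $q$ is not accepting, the memory target is $4q$. By induction, the automaton is simulated correctly from every state within γ of $I$.

Until acceptance, all coordinates and jerks are bounded in terms of $Q$ alone. So one box $S$ contains the 1-neighbourhood of every state visited, including between samples. If $q$ is accepting, the policy uses a fixed memory target so large that the next state lies outside $S$. Finally, choose $U$ to bound all these jerks, and define the policy arbitrarily on readings that cannot occur.

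The plant, $I$ and $S$ do not depend on $k$, and both conditions of Lemma 14 hold. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 7.**

*The machine.* Fix a counter machine that enumerates $\mathcal H$ [19]. Started without input, it reaches line 0 with first counter $k$ exactly when $k\in\mathcal H$. Encode line $\ell$ and counters $c_1,\dots,c_m$ by
$$\xi=(2^{-\ell},2^{-c_1},\dots,2^{-c_m}),$$
and let $\xi^0$ encode the start configuration.

The machine is described by finitely many *rules* $(V,F)$, where $V$ is an open rational box and $F$ is a positive rational diagonal matrix. A rule applies to a configuration ξ exactly when $\xi\in V$, and the successor is then $F\xi$. For example, a zero test compares one coordinate with $3/4$.

*Clauses.* The register vector $r$ consists of two *banks* $(\underline r^i,\overline r^i)$, for $i\in\{0,1\}$. Bank $i$ is *valid* if the box $[\underline r^i,\overline r^i]$ contains a reachable configuration. Its *start clause* is $\underline r^i<\xi^0<\overline r^i$. For each rule it also has the *step clause*
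$$\underline r^{1-i},\overline r^{1-i}\in V,\qquad \underline r^i<F\underline r^{1-i},\qquad F\overline r^{1-i}<\overline r^i .$$
Bank $i$ is valid if its start clause holds. It is also valid if one of its step clauses holds and the other bank is valid.

Each clause is a conjunction of inequalities $\varphi_j(r)>0$ with $\varphi_j$ rational and affine. Scale these finitely many functions so that $|\varphi_j(r)|\le0.1$ whenever $|r|\le6$.

*The plant.* The state consists of the registers, two flags $e_0,e_1$, a selector $s$, an alarm $z$, and comparators $y_j$. The comparators obey
$$y_j'=\varphi_j(r)+u_j,\qquad u_j\in\{-1,0,1\}.$$
The derivative of every other variable is its own control in $\{-1,0,1\}$. The constant terms of the $\varphi_j$ are absorbed into the actions. Thus $A^2=0$.

Let $S=[-10,10]^n$. Let $I$ be the point with $r=0$, $z=0$, $s=\frac14$, and all $e_i$ and $y_j$ equal to $-1$.

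*The policy.* The *operations* are wait, reset, drop($i$), raise($i$), alarm, and write($\varrho,\pm$) for each register $\varrho$. Put
$$\kappa=\tfrac14\min(1-h_0,\tfrac12),\qquad \mu=2^{-k}/10.$$
Give the operations distinct rational *slots* in $[\frac14,\frac14+\kappa]$, with wait at $\frac14$. Choose a rational $\gamma>0$ smaller than $0.01$, than $\mu/2$, and than half of every distance between slots.

Hats denote readings. If $\hat s>0$, the policy sets $s'=-1$ and performs the operation with the nearest slot. Otherwise it sets $s'=1$ and waits. The remaining controls are zero except as follows.

- If $\hat y_j<-6$, then $u_j=1$. Otherwise $u_j=-1$ if $\hat y_j>6$ or the operation is reset.
- drop($i$) sets $e_i'=-1$ if $\hat e_i>-3$.
- raise($i$) sets $e_i'=1$ if $\hat e_i<3$ and some clause of bank $i$ has $\hat y_j>1$ for all its comparators. A step clause also requires $\hat e_{1-i}>1$.
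- write($\varrho,\pm$), for $\varrho$ in bank $i$, sets $\varrho'=\pm1$ if $\pm\hat\varrho<4$, $\hat e_i<-2$, and all $\hat y_j<-2$.
- alarm sets $z'=1$ if, for some $i$, we have $\hat e_i>1$ and the first two coordinates of both $\underline r^i$ and $\overline r^i$ are read within μ of $(1,2^{-k})$.

*Safety for $k\notin\mathcal H$.* Consider any durations in $[0,1]$, any sensor errors up to γ, and any initial state within γ of $I$. The guards give $|s|\le1.01$, $|e_i|\le4.01$ and $|r|\le5.01$. A comparator changes by at most $1.1$ per cycle, and is pushed inward when $|y_j|>6.01$. Hence $|y_j|\le7.11$.

We show by induction over cycles that
$$y_j>0\Rightarrow\varphi_j(r)>0,\qquad\quad e_i>0\Rightarrow\text{bank $i$ is valid}.\tag{5}$$
Initially all premises are false.

If a register of bank $i$ moves in a cycle, then $e_i$ and all $y_j$ are negative throughout that cycle. The other bank and its flag are unchanged, so (5) persists.

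Now suppose $r$ is constant in a cycle. A comparator with $u_j=1$ starts below $-5.99$ and stays negative. Any other comparator can increase only if $\varphi_j(r)>0$. This preserves the first implication. A flag increases only under raise, and then (5) and the clause show that its bank is valid. This preserves the second.

By (5), the alarm can move only if some reachable configuration has its first two coordinates within $1.5\mu$ of $(1,2^{-k})$. That configuration has line 0 and first counter $k$. So for $k\notin\mathcal H$ the alarm stays constant, and the policy is γ-safe.

*A violation for $k\in\mathcal H$.* The environment can schedule operations at will. Suppose $s$ equals a slot $s_1$. Hold the corresponding operation for any duration
$$h\in[1-3\kappa,\,1-\kappa].$$
Then $h\ge\frac58$, and afterwards $s\le-\frac14$. Next wait for $h+s_2-s_1\in[1-4\kappa,1]\subseteq H$. This brings $s$ exactly to any chosen slot $s_2$. Call these two cycles a *round*. The following facts hold whatever the sensor errors.

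- A reset round takes $y_j$ to at most $\max(y_j-0.4,\,-4.7)$. Without an upward push, it falls by at least $\frac58\cdot0.9-0.1$. An upward push starts below $-5.99$, and then the round ends below $-4.7$. Repeated resets therefore bring all comparators to at most $-4.7$.
- Suppose $e_i<-2.5$ and a register of bank $i$ lies in $[-1,2]$. A positive and a negative write, each preceded by enough resets, change it by any chosen amount in $[-2\kappa,2\kappa]$. By repetition it can be set *exactly* to any value in $[-1,2]$.
- Suppose $\varphi_j(r)>0$, and there are no resets or writes. Then $y_j$ eventually exceeds $1.5$ and remains above it. It rises at a fixed positive rate or faster, unless it is pushed down from above $5.99$.

Let $\xi^0,\dots,\xi^T$ be the computation that ends at line 0 with first counter $k$. Let $\Lambda>1$ exceed every entry of every $F$. Consider the boxes with centre $\xi^t$ and radius $\omega\Lambda^t$. Choose $\omega>0$ so small that all radii are at most $\mu/2$, and each box with $t<T$ lies in the set $V$ of the rule applied to $\xi^t$. The first box satisfies the start clause, and consecutive boxes satisfy a step clause.

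For $t=0,\dots,T$, put $i=t\bmod2$ and do the following.

1. Drop $e_i$ below $-2.5$.
2. Write box $t$ into bank $i$.
3. Wait until all comparators of the relevant clause exceed $1.5$.
4. Raise $e_i$ above $1.5$. For $t>0$, the other flag is still above $1.5$ from the previous stage.

Finally, repeat alarm rounds until $z>10$. Both conditions of Lemma 14 hold, and the plant does not depend on $h_0$ or $k$. ∎

**Larger indices.** To complete Table 1, append to either construction the variables $\zeta_i'=\zeta_{i+1}/10+u_i$, for $1\le i\le\nu$, with $\zeta_{\nu+1}=0$. Start them at 0 and require $|\zeta_i|\le3$. Let the policy choose $u_i=-1$ if $\hat\zeta_i>0$, and $u_i=1$ otherwise. These variables stay in $[-2,2]$ and add a Jordan block of size ν. Lemma 14 applies as before.

### A.4 Proofs for Section 6

**Proof of Corollary 8.** Choose $R\ge1$ with $I,S\subseteq[-R,R]^n$. Use Theorem 4 to compute $N\ge N_R(\delta/2)$.

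Form the disjunction, over all $L\le N$ and all $b_0,\dots,b_L$, of the following statement. There are $x_0\in[-R-1,R+1]^n$, durations $h_i\in H$, a time $h\in[0,1]$ and errors $e_i\in[-\delta/2,\delta/2]^n$ such that
$$\operatorname{dist}(x_0,I)\le\tfrac\delta2,\qquad \operatorname{dist}\big(\Phi(x_L,b_L,h),\,\mathbb R^n\setminus S\big)\le\tfrac\delta2,$$
$$g_{b_i}(x_i+e_i)\ge g_b(x_i+e_i)\quad\text{for all $i$ and $b$}.$$
Each $x_i$ is written as a computable function of $x_0$ and the durations, so relaxing these inequalities leaves the dynamics exact.

Apply δ-decidability with tolerance $\delta/4$. If the sentence is false, $\pi_g$ has no $\delta/2$-violation of length at most $N$, so it is safe. If the relaxed sentence is true, its witness is a δ-violation of $\pi_{g,\delta}$. ∎

**Proof of Corollary 9.**

1. The function $g_b=\min(g_{k,b}+\delta_k,\ \max_cg_{k,c})$ is within $\delta_k$ of $g_k$, and $\pi_g=\pi_{g_k,\delta_k}$. So this controller is $\delta_k$-safe when $k\notin\mathcal H$, whereas $\pi_{g_k}$ is not safe when $k\in\mathcal H$. An algorithm as in Corollary 8, run with $\delta=\min(1,\delta_k)$, would decide $\mathcal H$.

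2. The proof of Corollary 8 uses only a computable bound on the horizon. Such a bound would give the algorithm just excluded for these $I$ and $S$.

3. A Lipschitz estimate gives a computable open ball around the weights of $g_k$ in which all networks are within $\delta_k$ of $g_k$ on Ω. The set of $k$ whose ball meets $\mathcal P$ is r.e. It is disjoint from $\mathcal H$, because members of $\mathcal P$ are safe. Since the complement of $\mathcal H$ is not r.e., this set omits some $k\notin\mathcal H$. The ball for that $k$ has the required properties. ∎
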